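# Global Optimality and Sharp Convergence Rates of Generalized Belief Propagation on Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized belief propagation (GBP) passes messages about groups of variables along a cluster graph. Its fixed points are stationary points of a nonconcave free energy. Global guarantees for ferromagnetic Ising models have relied on messages being scalars, which excludes clusters that communicate about several spins. In this paper, we remove that restriction. For every ferromagnetic Ising model and every cluster graph, we prove that GBP started from the all-plus messages converges to a global optimum. The free energy error after $t$ iterations is at most $(\log 2)/(t+1)$ per separator spin, whatever the temperature and cluster sizes. For locally bounded instances, it improves to $O(1/t^2)$ per edge. Both rates are optimal. The second rests on a quantitative form of the Griffiths–Hurst–Sherman inequality. We also design a continuation method that reaches accuracy $\varepsilon$ with a number of Newton steps polylogarithmic in the model size and $1/\varepsilon$.

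## I. Introduction

Belief propagation (BP) [1] is a basic inference method for graphical models, with applications in vision, coding and network analysis. It is exact on trees. On graphs with cycles, its fixed points are the stationary points of the Bethe free energy [2], an approximation that can be poor when there are many short cycles.

The standard remedy is to group variables into clusters. Yedidia et al. [2] introduce generalized belief propagation (GBP) for this purpose. Aji and McEliece [3] and Dechter et al. [4] develop the form studied here, in which clusters exchange joint distributions of shared variables, called separators, along a cluster graph [5]. The associated free energy is generally nonconcave. Pakzad and Anantharam [6] give structural conditions for concavity, and Yuille [7] gives a double-loop method that converges to a stationary point.

More is known for ordinary BP on ferromagnetic Ising models. Dembo and Montanari [8] prove exponential convergence under a strictly positive field. Weller and Jebara [9] approximate the Bethe optimum by discretization. Koehler [10] shows that BP from the all-plus initialization finds this optimum on every graph and at every temperature, with a worst-case error between $\Omega(t^{-2})$ and $O(t^{-1/2})$. Chen and Vasal [11] extend global convergence to graphs with motifs such as triangles.

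In these analyses, a message concerns one spin. A message about $k$ spins has $2^k-1$ parameters and carries multi-spin interactions, so the concavity of the scalar update is no longer available. To our knowledge, it has remained open whether GBP finds the global optimum on a general cluster graph, and how quickly. We answer both questions for ferromagnetic Ising models.

- We prove global optimality on every cluster graph, with an $O(1/t)$ bound whose constant is universal (Theorem 1). The main step expresses the error through probabilities that sets of spins are positive on the computation tree.
- We prove an $O(1/t^2)$ bound for locally bounded instances, including critical ones, together with a uniform bound on the beliefs (Theorem 2). The proof traces each influence back to a place where three sources merge, and shows that merging forces progress.
- We give a Newton continuation method that computes the global optimum to high accuracy (Theorem 3).

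Section VII shows that both rates are attained.

## II. Preliminaries

### A. Cluster Graphs and GBP

A ferromagnetic Ising model on a finite set $V$ gives $\sigma\in\{\pm1\}^V$ the weight
$$
\exp\Big(\sum_{xy}J_{xy}\sigma_x\sigma_y+\sum_xh_x\sigma_x\Big),\qquad J,h\ge0 .
$$

**Definition 1 (cluster graph).** A cluster graph is a finite simple graph. Each node $a$ has a cluster $V_a\subseteq V$ and a ferromagnetic weight $\psi_a$ on $V_a$, with $\prod_a\psi_a$ equal to the weight of the model. Each edge $ab$ has a nonempty separator $S_{ab}\subseteq V_a\cap V_b$. For every spin, the nodes and edges whose clusters and separators contain it form a tree.

The last condition is the usual running intersection property. Components can be treated separately, so we assume that the graph is connected, with $N\ge1$ edges.

The cluster free energy is
$$
F(\tau)=\sum_a\big(\mathbb E_{\tau_a}\log\psi_a+H(\tau_a)\big)-\sum_{ab}H(\tau_{ab}),
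$$
where $H$ is entropy and the distributions $\tau_a,\tau_b$ have the common marginal $\tau_{ab}$ on $S_{ab}$. Let $F^*$ be its maximum.

For each directed edge $e$, GBP maintains a distribution $M_e$ on the spins of $S_e$. It starts with $M_e^0$ concentrated on the all-plus configuration and iterates
$$
M^{t+1}_{a\to b}\ \propto\sum_{\sigma_{V_a\setminus S_{ab}}}\psi_a\prod_{c\sim a,\ c\ne b}M^t_{c\to a}. \tag{1}
$$
The beliefs are $\tau_a=\psi_a\prod_cM_{c\to a}/Z_a$ and $\tau_{ab}=M_{a\to b}M_{b\to a}/Z_{ab}$. Their normalizers give the free energy estimate
$$
\Phi(M)=\sum_a\log Z_a-\sum_{ab}\log Z_{ab},
$$
which is unchanged by rescaling messages. At a positive fixed point, $\nabla\Phi(M)=0$ and $\Phi(M)=F(\tau)$. Every positive stationary point of $F$ arises from such a fixed point [2], [5, Sec. 11.3].

### B. Correlation Inequalities

We use four classical facts about finite ferromagnetic models.

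- **FKG [12].** The measure, its marginals and its conditionals are log-supermodular. Under a positive log-supermodular measure, increasing functions have nonnegative covariance, and their conditional expectations increase with the conditioning spins.
- **Griffiths [13].** Each moment $\mathbb E\prod_{x\in A}\sigma_x$ is nonnegative and nondecreasing in $J$ and $h$. Replacing $h$ by any $g$ with $|g|\le h$ does not increase its absolute value.
- **GHS [14].** The third cumulant of any three spins is nonpositive.
- **Lee–Yang [15].** The partition function is nonzero for complex fields with positive real parts.

To *pin* a spin is to condition it to be $+1$. Pinning preserves the class of ferromagnetic models.

## III. Pinning on the Computation Tree

Let $\mathbb T$ be the universal cover of the cluster graph. The tree of each spin lifts to disjoint copies in $\mathbb T$, and we introduce one spin for each copy. The lifted factors define a ferromagnetic model in which every separator disconnects its two sides.

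For a directed edge $e$ of $\mathbb T$, let $\bar e$ be its reversal and $\mathbb T_e$ the component of $\mathbb T-e$ containing its tail. Let $\partial_te$ be the set of directed edges pointing toward $e$ from $t$ steps upstream, with $\partial_0e=\{e\}$. Put
$$
A_e^t=\bigcup_{u\in\partial_te}S_u .
$$
A set of spins lies *behind* $(e,s)$ if each of its spins belongs to a cluster of some $\mathbb T_u$ with $u\in\partial_se$. In particular, $A_e^t$ lies behind $(e,s)$ for $t\ge s$. We write $A^+$ for the event that all spins of $A$ are positive.

**Lemma 1 (limit of GBP).** The messages converge to a positive fixed point $M^*$. Let $\mu$ be the Markov field on $\mathbb T$ whose marginal on each finite subtree is proportional to the product of its factors and incoming messages $M^*$. Then $\mu$ is a limit of finite pinned ferromagnetic models, and
$$
M_e^t(\sigma_{S_e})\propto M_e^*(\sigma_{S_e})\,\mu\big((A_e^t)^+\mid\sigma_{S_e}\big). \tag{2}
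$$

*Proof.* By induction, $M_e^t$ is the marginal on $S_e$ of the first $t$ levels of $\mathbb T_e$ with $A_e^t$ pinned. The same marginal results from additionally pinning $A_e^t$ in the model for $M_e^{t+1}$. By FKG, the messages decrease stochastically and hence converge.

For large $t$, no spin of $S_e$ is pinned. The local fields are bounded, so the limit is positive, and it is a fixed point by continuity. Using incoming messages $M^t$ in the definition of $\mu$ gives the approximating models. Expanding $M_e^*$ through $t$ levels and pinning $A_e^t$ gives (2). ∎

The measure $\mu$ is invariant under deck transformations. Quantities attached to a node or edge can therefore be computed in any lift. Unrestricted sums over $a$ and $e$ always range over the original cluster graph.

**Definition 2 (influence, interaction and redundancy).** For finite sets of spins, possibly overlapping, put $L(A)=\log\mu(A^+)$ and
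$$
I(A,x)=\mathbb E[\sigma_x\mid A^+]-\mathbb E\sigma_x,\qquad q(A,B)=L(A\cup B)-L(A)-L(B).
$$
With $U=\bigcup_iA_i$ and $U_i=\bigcup_{j\ne i}A_j$, put
$$
\Gamma(A_1,\dots,A_d)=2L(U)-2\sum_iL(A_i)-\sum_iq(A_i,U_i). \tag{3}
$$

Empty arguments can be omitted, and $\Gamma=0$ for $d\le2$. For three arguments,
$$
\Gamma(A_1,A_2,A_3)=q(A_1,A_2)+q(A_1,A_3)-q(A_1,A_2\cup A_3). \tag{4}
$$

**Lemma 2 (properties of pinning).**

1. If the arguments are divided into families $\mathcal A$ and $\mathcal B$, then
$$
\Gamma(\mathcal A,\mathcal B)=\Gamma\big(\mathcal A,\textstyle\bigcup\mathcal B\big)+\Gamma\big(\textstyle\bigcup\mathcal A,\mathcal B\big).
$$
2. The functions $I,q,\Gamma$ are nonnegative and nondecreasing in each set. The function $I(\cdot,x)$ is subadditive and at most $1$. Merging arguments does not increase $\Gamma$.
3. We have $\sum_{i\ge2}q(A_1,A_i)\le q(A_1,U_1)+\Gamma(A_1,\dots,A_d)$.
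4. Suppose $B$ lies behind $(e,s)$ and all other arguments lie behind $(\bar e,0)$. Replacing an argument $A_e^s$ by $A_e^s\cup B$ does not change $I$, $q$ or $\Gamma$. Replacing $B$ by $A_e^s$ does not decrease them.

*Proof.* Part 1 follows by writing (3) as
$$
\Gamma=2L(U)-\sum_i[L(U)+L(A_i)-L(U_i)].
$$

Pinning $A$ is the limit of tilting by $\exp(\alpha\sum_{x\in A}(\sigma_x-1))$ as $\alpha\to\infty$. Thus $I$ and $q$ are integrals of covariances. Likewise, (4) and $I(A,x)+I(B,x)-I(A\cup B,x)$ are integrals of negated third cumulants. FKG and GHS give their signs. Enlarging an argument of $I$, $q$ or (4) adds a quantity of the same type for a pinned measure, which proves monotonicity. Part 1 decomposes any $\Gamma$ into terms with three arguments and gives the claim about merging. Also, $I\le1$ because $\mathbb E\sigma_x\ge0$.

By parts 1 and 2, merging $A_2$ and $A_3$ lowers $\Gamma$ by at least (4). Induction gives part 3.

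For part 4, $B$ is independent of the other arguments once $A_e^s$ is pinned. This gives the first claim, and monotonicity gives the second. ∎

The sharp rate requires a positive lower bound on $\Gamma$. We obtain one from the two-replica representation that Lebowitz [16] uses to prove GHS. Aizenman and Fernández [17] give a different strengthening of GHS, which involves the bubble diagram.

**Proposition 1 (quantitative GHS inequality).** If $I(A_i,x)\ge\delta$ for $i=1,2,3$ and some $\delta>0$, then
$$
\Gamma(A_1,A_2,A_3)\ge\delta^4/300 .
$$

*Proof.* It suffices to treat a finite model and pass to the limit. Put $X=\sum_{y\in A_1}\sigma_y$ and $Y=\sum_{y\in A_2}\sigma_y$.

*Two replicas.* Take two independent samples with field vector $g$, and let $D$ be the set where they disagree. Its law is
$$
P_g(D)\propto Z_D(0)Z_{D^c}(g),
$$
where $Z_U(g)$ is the partition function on $U$ with couplings $2J$ and fields $2g$. Write $\langle\cdot\rangle_{U,g}$ for the corresponding expectation. Then
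$$
\operatorname{Cov}_g(X,Y)=\mathbb E_{P_g}f(D),\qquad f(D)=2\sum_{y\in A_1\cap D}\ \sum_{z\in A_2\cap D}\langle\sigma_y\sigma_z\rangle_{D,0}.
$$
The function $f$ is increasing by Griffiths. Moreover, for $v\notin U$,
$$
\frac{Z_{U\cup\{v\}}(g)}{Z_U(g)}=\Big\langle2\cosh\Big(2g_v+2\sum_{y\in U}J_{vy}\sigma_y\Big)\Big\rangle_{U,g}.
$$
Expand the hyperbolic cosine and apply Griffiths. For $|g|\le g'$, this ratio is at most its value at $g'$, and that value increases with $U$. Hence $P_{g'}$ is log-supermodular and $P_g/P_{g'}$ is increasing. By FKG,
$$
\mathbb E_{P_{g'}}f\le\mathbb E_{P_g}f. \tag{5}
$$
The same holds conditionally on $x\in D$ and conditionally on $x\notin D$.

*Conditioning on $x$.* Now take $g=h+\alpha\mathbf 1_{A_1}+\beta\mathbf 1_{A_2}$ with $\alpha,\beta\ge0$. Define
$$
m=\mathbb E_g\sigma_x,\quad c_\pm=\operatorname{Cov}_g(X,Y\mid\sigma_x=\pm1),\quad d_X=\mathbb E_g[X\mid\sigma_x=1]-\mathbb E_g[X\mid\sigma_x=-1],
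$$
and define $d_Y$ similarly. FKG gives $d_X,d_Y\ge0$. Applying (5) to the model without $x$, with fields $g_y\pm J_{xy}$, gives $c_-\ge c_+$.

Let $f_1$ and $f_0$ be the means of $f$ given $x\in D$ and $x\notin D$. Conditioning on the two copies of $\sigma_x$ yields
$$
f_1=\frac{c_++c_-+d_Xd_Y}{2},\qquad f_0=\frac{(1+m)^2c_++(1-m)^2c_-}{2(1+m^2)}.
$$
The partial derivatives of $m$ are
$$
m_\alpha=\tfrac{1-m^2}{2}d_X,\qquad m_\beta=\tfrac{1-m^2}{2}d_Y,\qquad m_{\alpha\beta}=-\tfrac{1-m^2}{2}(c_--c_++m\,d_Xd_Y).
$$
Consequently,
$$
f_1-f_0=\frac{d_Xd_Y}{2}+\frac{m(c_--c_+)}{1+m^2}\ge m_\alpha m_\beta+m|m_{\alpha\beta}|.
$$
Note that $P_g(x\in D)=(1-m^2)/2$. If $g'\ge g$ gives $x$ the mean $m'$, the conditional forms of (5) therefore imply
$$
\operatorname{Cov}_g(X,Y)-\operatorname{Cov}_{g'}(X,Y)\ge\tfrac12(m'^2-m^2)\big(m_\alpha m_\beta+m|m_{\alpha\beta}|\big). \tag{6}
$$

*Integration.* Take $g'=g+\gamma\mathbf 1_{A_3}$ and let $\gamma\to\infty$. The integral of the left side of (6) over $\alpha,\beta\ge0$ is then $\Gamma(A_1,A_2,A_3)$.

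Put $w=m-m(0,0)$ and $\rho=\delta/4$. Choose $\alpha_0,\beta_0$ with $w(\alpha_0,0)=w(0,\beta_0)=\rho$. On $[0,\alpha_0]\times[0,\beta_0]$, GHS gives $w\le\delta/2$, whereas $m'\ge m(0,0)+\delta$. Thus $m'^2-m^2\ge3\delta^2/4$ on this rectangle.

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(w)=-(\rho/\pi)\sin^2(\pi w/\rho)$ on $[0,\rho]$, with $\Psi'=0$ afterward. Then $|\Psi''|\le1$ and $|\Psi'(w)|\le w\le m$. Integrating over the rectangle gives
$$
\iint\big(m_\alpha m_\beta+m|m_{\alpha\beta}|\big)\ge\iint\partial_\alpha\partial_\beta\Psi(w)=-\Psi(\rho)=\frac{\rho^2}{2\pi}.
$$
Hence $\Gamma\ge3\delta^4/(256\pi)\ge\delta^4/300$. ∎

## IV. Connection between GBP and the Global Optimum

### A. Dissipation along the Iteration

Define
$$
\Delta_t=\Phi(M^*)-\Phi(M^t),\qquad q_e^t=q(A_e^t,A_{\bar e}^t),\qquad\Gamma_a^t=\Gamma\big((A_{c\to a}^t)_{c\sim a}\big).
$$
Put $Q_t=\sum_eq_e^t$, summed over directed edges, and $\Gamma_t=\sum_a\Gamma_a^t$. By Lemma 2(4), $q_e^t$ and $\Gamma_a^t$ are nonincreasing in $t$.

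**Proposition 2 (dissipation inequality).** The sequence $\Delta_t$ decreases to zero, and
$$
2\Delta_t+\Gamma_t\le Q_t-Q_{t+1}. \tag{7}
$$

*Proof.* By (2) and conditional independence,
$$
\Delta_t=\sum_{ab}L(A^t_{a\to b}\cup A^t_{b\to a})-\sum_aL\Big(\bigcup_cA^t_{c\to a}\Big). \tag{8}
$$
Since $\bigcup_{c\ne b}A^t_{c\to a}=A^{t+1}_{a\to b}$, definition (3) gives the identity
$$
2\Delta_t+\Gamma_t=Q_t-\sum_eq(A_e^t,A_{\bar e}^{t+1}).
$$
Lemma 2(4) now proves (7).

For monotonicity, advance the sets in (8) from time $t$ to time $t+1$, one directed edge at a time. Consider the step for $e=(c\to a)$, which replaces $A=A_e^t$ by $A'=A_e^{t+1}$. Let $B$ be the current set of $\bar e$, and let $B'$ be the union of the other current sets entering $a$. This step lowers (8) by
$$
q(A,B)-q(A',B)-q(A,B')+q(A',B').
$$
The set $B'$ lies behind $(\bar e,t+1)$. By Lemma 2(4), we may replace $A$ by $A\cup A'$ and $B$ by $B\cup B'$. The expression then equals $q(A,B)$ computed with $A'\cup B'$ pinned, which is nonnegative. Finally, $\Delta_t\to0$ by Lemma 1. ∎

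### B. Global Optimality

We identify the limit by interpolating in temperature, as Dembo and Montanari [8] do for locally tree-like graphs. Proposition 2 lets us do so without a positive field or a uniqueness theorem.

**Theorem 1 (global optimality and universal rate).** For every ferromagnetic Ising model and every cluster graph, the beliefs of $M^*$ maximize $F$. The estimates $\Phi(M^t)$ are nondecreasing, and
$$
0\le F^*-\Phi(M^t)\le\frac{\log2}{t+1}\sum_{ab}|S_{ab}|. \tag{9}
$$

*Proof.* FKG gives $\mu(S^+)\ge2^{-|S|}$, so $q_e^0=-L(S_e)\le|S_e|\log2$. Summing (7) and using monotonicity bounds $\Delta_t$ by the right side of (9). It remains to show that $\Phi(M^*)=F^*$.

Replace every $\psi_a$ by $\psi_a^\lambda$, for $\lambda\in[0,1]$. Let $M^*(\lambda)$ be the limit of GBP, $\phi(\lambda)$ its value, and $F^*(\lambda)$ the optimum. Let $u(\lambda)=\sum_a\mathbb E_{\tau_a}\log\psi_a$, evaluated at the beliefs of $M^*(\lambda)$.

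*First, $\phi(1)-\phi(0)=\int_0^1u$.* The bound on $\Delta_t$ is uniform in $\lambda$, so $\phi$ is continuous. By Griffiths, $u$ and all moments of the messages $M^*(\lambda)$ are nondecreasing. Thus $M^*(\lambda)$ has finite total variation $v$. Its entries are also uniformly positive. Since $\nabla\Phi=0$ at fixed points, Taylor's theorem gives
$$
\phi(\lambda')-\phi(\lambda)=u(\lambda)(\lambda'-\lambda)+O\big((\lambda'-\lambda)^2+\|M^*(\lambda')-M^*(\lambda)\|^2\big).
$$
Fix $\delta>0$ and partition $[0,1]$. At most $v/\delta$ intervals have a message increment exceeding $\delta$. Their contributions to $\phi(1)-\phi(0)$ and to the Riemann sum vanish with the mesh, by continuity of $\phi$. The total error on the other intervals is $O(\text{mesh}+\delta v)$. Letting the mesh and then $\delta$ tend to zero proves the claim.

*Second, every maximizer $\tau$ is positive.* Otherwise, there are a node $a_0$ and a spin $x$ such that flipping $x$ takes some configuration out of the support of $\tau_{a_0}$. Flip $x$ with probability $\epsilon$ in every belief containing it. This preserves consistency.

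Let $c_a$ and $c_{ab}$ be the probabilities, under $\tau_a$ and $\tau_{ab}$, that flipping $x$ leaves the support. The objective changes by
$$
\Big(\sum_ac_a-\sum_{ab}c_{ab}\Big)\epsilon\log(1/\epsilon)+O(\epsilon),
$$
where the sums range over the tree of $x$. We have $c_{ab}\le\min(c_a,c_b)$. Matching each edge to its endpoint farther from $a_0$ shows that the coefficient is at least $c_{a_0}>0$. This contradicts maximality.

*Third, we compare derivatives.* A maximizer therefore comes from a positive fixed point. Expanding that fixed point around $a$ writes $\tau_a$ as a mixture of marginals of a deep finite tree with fixed boundary spins. By Griffiths, the absolute value of each moment is at most its value under the plus boundary. Letting the depth grow gives
$$
\sum_a\mathbb E_{\tau_a}\log\psi_a\le u(\lambda).
$$
The function $F^*(\lambda)$ is convex and Lipschitz, and the left side is its derivative almost everywhere. At $\lambda=0$, the same expansion makes all beliefs uniform, so $F^*(0)=\phi(0)$. Integration gives $F^*(1)\le\phi(1)$. The reverse inequality holds because the beliefs of $M^*$ are feasible. ∎

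**Comparison with Prior Art.** For ordinary BP with $n$ spins and $m$ couplings, Koehler [10] bounds the error by $\sqrt{8mn(1+\|J\|_\infty)/t}$. The factor-graph form of BP has one cluster per spin and one per coupling, so (9) gives $2m\log2/(t+1)$. Theorem 1 also allows separators of any size, which the analyses in [8], [10], [11] do not cover.

## V. Sharp Convergence Analysis

**Definition 3 (bounded instance).** An instance is *$k$-bounded*, for an integer $k$, if every separator has at most $k$ spins, every node has degree at most $k$, every spin belongs to at most $k$ clusters, and $h_x+\sum_yJ_{xy}\le k$ for every $x$.

This condition allows critical and low temperatures, and it does not restrict cluster sizes. From now on, $C$ denotes constants depending only on $k$. Put
$$
K=(1+e^{2k})^k,\qquad G(x,y)=\operatorname{Cov}_\mu(\sigma_x,\sigma_y),\qquad\chi_A=\mathbf 1_{A^+}/\mu(A^+).
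$$
Then $I(A,x)=\operatorname{Cov}(\chi_A,\sigma_x)$. Every configuration of a separator has probability at least $1/K$, even conditionally on spins outside it.

### A. Influence through a Separator

**Lemma 3 (separator estimates).** Let $f,g$ be increasing functions of finitely many spins.

1. For every spin $y$, $\operatorname{Cov}(f,g)\ge\operatorname{Cov}(f,\sigma_y)\operatorname{Cov}(\sigma_y,g)$.
2. If $f$ depends only on $S_e$, flipping $y\in S_e$ changes it by at most $K\operatorname{Cov}(f,\sigma_y)$.
3. If $A$ lies behind $(e,0)$ and $f$ depends on spins behind $(\bar e,0)$, then
$$
\operatorname{Cov}(\chi_A,f)\le K\sum_{y\in S_e}I(A,y)\operatorname{Cov}(\sigma_y,f).
$$
4. If $A$ and $B$ lie on opposite sides of an edge, then $q(A,B)\le\operatorname{Cov}(\chi_A,\chi_B)\le2^kq(A,B)$.
5. If $x\in S_e$, $u\in\partial_\ell e$ and $y\in S_u$, then $G(x,y)\le\epsilon_\ell:=2(1-1/K)^{\lfloor\ell/k\rfloor}$.

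*Proof.*

1. Condition on $\sigma_y$. The conditional covariance is nonnegative, and $\operatorname{Var}\sigma_y\le1$.
2. FKG gives $\operatorname{Cov}(f,\sigma_y)\ge\mathbb E\operatorname{Cov}(f,\sigma_y\mid\sigma_{S_e\setminus y})$. Each configuration of $S_e\setminus y$ contributes at least $1/K$ times the corresponding change of $f$.
3. Couple the laws of $\sigma_{S_e}$ under $\mu$ and $\mu(\cdot\mid A^+)$ monotonically. They disagree at $y$ with probability $I(A,y)/2$. Apply part 2 to $\mathbb E[f\mid\sigma_{S_e}]$.
4. The covariance equals $e^{q(A,B)}-1$, and Lemma 2(4) gives $q(A,B)\le k\log2$.
5. The separators along a path form a Markov chain. Separators $k$ steps apart are disjoint, so all $k$-step transition probabilities are at least $1/K$. Each such transition contracts total variation by a factor of at most $1-1/K$. ∎

### B. Tracing Influences to Their Sources

Put $K_1=6kK$, and fix $\ell$ so that $K_1^3\epsilon_\ell^2\le1/2$. Then also $K_1\epsilon_\ell\le1/2$. Define
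$$
p_e^t(x)=I(A_e^t,x)\quad(x\in S_e),\qquad R_t=\sum_e(q_e^t)^2 .
$$

**Proposition 3 (interaction forces redundancy).** For integers $s,n\ge0$ and $T\ge s+n\ell$,
$$
R_T\le C\big(\sqrt{R_s\Gamma_s}+\Gamma_s+N2^{-n}\big), \tag{10}
$$
$$
\max_{e,x}p_e^T(x)\le C\Gamma_s^{1/4}+2^{-n}. \tag{11}
$$

*Proof.* **Step 1: blocks.** Let $\bar\Gamma_e$ be the sum of $\Gamma_a^s$ over the nodes in the first $\ell$ levels of $\mathbb T_e$. The degree bound gives $\sum_e\bar\Gamma_e\le C\Gamma_s$.

Suppose $B_0$ lies behind $(\bar e,s)$, and $B_u$ lies behind $(u,s)$ for each $u\in\partial_\ell e$. Any of these sets may be empty. Then
$$
\Gamma\big(B_0,(B_u)_u\big)\le\bar\Gamma_e. \tag{12}
$$
Indeed, apply Lemma 2(1) along every internal edge of the block. This leaves one term at each node $a$, whose arguments are the unions of the sets in each direction from $a$. The union in direction $c$ lies behind $(c\to a,s)$. By Lemma 2(4), the term is at most $\Gamma_a^s$.

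**Step 2: parents and roots.** Put $t_j=T-j\ell$. A *state* is a triple $(j,e,x)$, where $0\le j\le n$, $e$ is a directed edge of the cluster graph, and $x\in S_e$. Its level is $j$ and its value is $p=p_e^{t_j}(x)$.

For $j<n$, the set $A_e^{t_j}$ is the union of the sets $A_u^{t_{j+1}}$ with $u\in\partial_\ell e$. Call the state *spread* if each of these sets has influence at most $p/6$ on $x$.

In a spread state with $p>0$, collect these sets until their joint influence first reaches $p/6$. By subadditivity, it is then at most $p/3$. Form a second group in the same way. The remaining sets have joint influence at least $p/3$. Proposition 1, Lemma 2(2) and (12) give
$$
p^4\le C\bar\Gamma_e\qquad\text{for every spread state.} \tag{13}
$$

If $j<n$ and the state is not spread, Lemma 3(3) gives $u\in\partial_\ell e$ and $y\in S_u$ with
$$
p_e^{t_j}(x)\le K_1G(x,y)\,p_u^{t_{j+1}}(y). \tag{14}
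$$
Fix one such choice, including the walk from $u$ to $e$, and call $(j+1,u,y)$ the *parent*. The states now form a forest whose roots are spread or have level $n$. Since $K_1\epsilon_\ell\le1/2$, following (14) to a root proves (11).

**Step 3: one chain.** Put $W(e,x)=p_e^T(x)^3p_{\bar e}^T(x)$. Suppose $(0,e,x)$ has root $(j,r,z)$, of value $p$. Lift the chain to $\mathbb T$, and let $\Pi\le\epsilon_\ell^j$ be the product of its factors $G$. Repeated use of Lemma 3(1) gives
$$
p\,\Pi\,p_{\bar e}^T(x)\le\operatorname{Cov}\big(\chi_{A_r^{t_j}},\chi_{A_{\bar e}^T}\big).
$$
By (14), the choice of $\ell$ and Lemma 3(4),
$$
W(e,x)\le K_1^{3j}\Pi^3p^3p_{\bar e}^T(x)\le2^{k-j}p^2\,q(A_r^{t_j},A_{\bar e}^T). \tag{15}
$$
If $j=n$, the middle expression is at most $2^{-n}$. These roots contribute at most $CN2^{-n}$ to $\sum W$.

**Step 4: all chains with a given root.** Fix a spread root $(j,r,z)$ and a lift of $r$. Every state in its tree now has a definite lift. Let $\mathcal E_i$ be the set of lifted edges at level $i$, and put
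$$
\omega(v)=q(A_r^{t_j},A_{\bar v}^T).
$$
For $v\in\mathcal E_i$ with $i\ge1$, consider the edges $w\in\mathcal E_{i-1}$ with $\bar w\in\partial_\ell\bar v$. The sets $A_{\bar w}^T$ lie behind $(\bar v,T)$, and $A_r^{t_j}$ lies behind $(v,s)$. Lemma 2(3), Lemma 2(4) and (12) give
$$
\sum_w\omega(w)\le\omega(v)+\bar\Gamma_{\bar v}.
$$
Every edge of $\mathcal E_{i-1}$ occurs in one of these sums. Since $\omega(r)\le q_r^s$,
$$
\sum_{w\in\mathcal E_0}\omega(w)\le q_r^s+\sum_{i=1}^j\sum_{v\in\mathcal E_i}\bar\Gamma_{\bar v}. \tag{16}
$$

**Step 5: summation.** Insert (16) into (15), noting that each edge carries at most $k$ states at each level. By (13) and Cauchy–Schwarz, the terms $q_r^s$ contribute at most
$$
C\sum_j2^{-j}\sum_r\bar\Gamma_r^{1/2}q_r^s\le C\sqrt{\Gamma_sR_s}.
$$
For the remaining terms, use $p\le1$. Each state of level $i$ has exactly one root, whose level is at least $i$. These terms therefore contribute at most
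$$
C\sum_i2^{-i}\sum_v\bar\Gamma_{\bar v}\le C\Gamma_s.
$$
Finally, Lemma 3(3) and 3(4) give
$$
R_T\le C\sum_{e,x}p_e^T(x)^2p_{\bar e}^T(x)^2\le C\sum_{e,x}W(e,x),
$$
where the last step pairs $e$ with $\bar e$ and uses $2a^2b^2\le a^3b+ab^3$. This proves (10). ∎

### C. The Optimal Rate

**Theorem 2 (sharp rate of GBP).** On every $k$-bounded instance, for $t\ge1$,
$$
0\le F^*-\Phi(M^t)\le\frac{CN}{t^2},\qquad\max_a\|\tau_a^t-\tau_a^*\|_{\mathrm{TV}}\le\frac{CN^{1/4}}{\sqrt t},
$$
where $\tau^t$ and $\tau^*$ are the beliefs of $M^t$ and $M^*$.

*Proof.* Sum (7) from $t$ to $2t-1$. Monotonicity and Cauchy–Schwarz give
$$
2\Delta_{2t}+\Gamma_{2t}\le Q_t/t\le\sqrt{2NR_t}/t. \tag{17}
$$
Put $y_t=t\sqrt{R_t/N}$. Apply (10) with $s=2t$, $T=4t$ and $n=\lfloor2t/\ell\rfloor$. Using (17) and $R_{2t}\le R_t$, we obtain
$$
y_{4t}^2\le C\big(y_t^{3/2}+y_t+1\big).
$$
The right side grows more slowly than $y_t^2$, and $y_1\le C$. Hence $y_t\le C$ along powers of four, and then for all $t$ by monotonicity of $R_t$. Now (17) gives $\Delta_t,\Gamma_t\le CN/t^2$. With Theorem 1, this proves the first bound.

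Taking $T=t$, $s=\lfloor t/2\rfloor$ and $n=\lfloor t/(2\ell)\rfloor$ in (11) gives $\max p_e^t(x)\le CN^{1/4}/\sqrt t$. By (2), $\tau_a^t$ is the marginal of $\mu$ with $\bigcup_cA_{c\to a}^t$ pinned. It agrees with $\tau_a^*$ conditionally on the at most $k^2$ separator spins around $a$. Couple these spins monotonically. Subadditivity and Lemma 3(3) bound the probability of a disagreement by $C\max p_e^t(x)$. ∎

**Comparison with Prior Art.** The exponential rate of [8] requires a field bounded away from zero. Without that assumption, [10] leaves the exponent between $1/2$ and $2$ even for scalar messages. Theorem 2 shows that the exponent is $2$ for separators of every bounded size. Its constant grows rapidly with $k$, and we have not optimized it.

## VI. Algorithm Design

GBP can converge only polynomially at criticality. For high accuracy, we add a field, reduce it geometrically, and track the fixed point by a predictor–corrector scheme [18]. The predictor uses the absence of complex zeros, an algorithmic idea developed by Barvinok [19] and applied to Ising models by Liu et al. [20].

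For $\eta>0$, multiply each $\psi_a$ by $\exp(\eta\sum_{x\in V_a}\sigma_x)$. Let $\mathcal B_\eta$ be the resulting update (1), and now let $M^*(\eta)$ denote its all-plus limit. For $\eta\le1$, a $k$-bounded instance becomes $2k$-bounded. We apply Newton's method to $\mathcal B_\eta(M)-M=0$ on the affine space of normalized messages, with the maximum norm.

**Lemma 4 (conditioning and smoothness).** For a $k$-bounded instance and $0<\eta\le1$:

1. If $\|M-M^*(\eta)\|\le\eta/C$, one Newton step has error at most $(C/\eta)\|M-M^*(\eta)\|^2$.
2. GBP has message error at most $C/(\eta t)$ after $t$ iterations.
3. The $d$th derivative of $\zeta\mapsto M^*(e^{-\zeta})$ has norm at most $5^kd!$.

*Proof.* All covariances refer to the perturbed model. By GHS, the mean of a spin is concave in a uniform shift of the fields, and it remains nonnegative under the shift $-\eta$. Passing to the limit from finite models gives
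$$
\sum_yG(x,y)\le1/\eta. \tag{18}
$$

For part 1, write a message perturbation as $M_e^*f_e$, with $f_e$ taken modulo constants. The largest oscillation of the $f_e$ is equivalent to the maximum norm, up to a factor $C$. The Jacobian $\mathcal J$ of $\mathcal B_\eta$ at $M^*(\eta)$ satisfies
$$
(\mathcal J^jf)_e=\sum_{u\in\partial_je}\mathbb E[f_u\mid\sigma_{S_e}].
$$
Put $X_u=\sum_{y\in S_u}\sigma_y$. If all oscillations are at most one, then $X_u\pm f_u$ are increasing, and so are their conditional expectations. By Lemma 3(2), flipping $x$ changes $(\mathcal J^jf)_e$ by at most
$$
C\sum_{u\in\partial_je}\sum_{y\in S_u}G(x,y).
$$
Each spin lies in at most $k$ separators. Summing over $j$ and using (18) gives $\|(\mathrm{Id}-\mathcal J)^{-1}\|\le C/\eta$.

The entries of $M^*(\eta)$ are at least $1/C$, so the Jacobian is $C$-Lipschitz in a neighborhood whose radius depends only on $k$. The standard local Newton estimate [21] proves part 1.

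For part 2, subadditivity gives $p_e^t(x)\le\sum_{y\in A_e^t}G(x,y)$. Thus $\sum_tp_e^t(x)\le k/\eta$, and monotonicity gives $p_e^t(x)\le k/(\eta t)$. A monotone coupling and (2) convert this into the message bound.

For part 3, consider the finite model defining $M_e^t$, with $\operatorname{Re}\eta>0$ and any additional spins pinned. Let $Z_\pm$ be its partition function restricted to $\sigma_x=\pm1$, for a free spin $x$. Lee–Yang gives $Z_+\ne0$ and $e^wZ_++e^{-w}Z_-\ne0$ whenever $\operatorname{Re}w\ge0$. Hence $|Z_-/Z_+|<1$.

The analytic function $Z_+/(Z_++Z_-)$ therefore has positive real part, and it lies in $(0,1]$ for real $\eta$. By the Schwarz lemma, its modulus for $|\arg\eta|\le1$ is at most
$$
\frac{1+\tan(1/2)}{1-\tan(1/2)}<4.
$$
Successive pinning bounds the continued probability of $A^+$ by $4^{|A|}$. Inclusion–exclusion then bounds every entry of $M_e^t(e^{-\zeta})$ by $5^k$ on $|\operatorname{Im}\zeta|<1$. Vitali's theorem transfers analyticity and this bound to the limit. Cauchy's estimate completes the proof. ∎

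Let $\bar n=\sum_a|V_a|$ and $\varepsilon\in(0,1)$. For a sufficiently large constant $C_0=C_0(k)$, set
$$
\eta_{\min}=\frac{\varepsilon}{2\bar n},\qquad d=\big\lceil2\log_2(C_0/\eta_{\min})\big\rceil,\qquad\eta_i=e^{-i/(2d)}.
$$
The algorithm has three stages.

1. For $0\le i<d$, compute $\widehat M_i$ within $4^{-d}$ of $M^*(\eta_i)$, using GBP followed by Newton steps.
2. For $i\ge d$, obtain $\widehat M_i$ by two Newton steps at field $\eta_i$, starting from
$$
\sum_{j=1}^d(-1)^{j+1}\binom dj\widehat M_{i-j}.
$$
3. At the first $i$ with $\eta_i\le\eta_{\min}$, return $\Phi(\widehat M_i)$ for the perturbed model.

**Theorem 3 (high-accuracy global optimization).** On a $k$-bounded instance, in exact arithmetic, the algorithm returns $F^*$ within $\varepsilon$. It uses at most $C\log(2\bar n/\varepsilon)$ GBP iterations and $C\log^2(2\bar n/\varepsilon)$ Newton steps. Each Newton step solves a linear system of dimension at most $2^{k+1}N$.

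*Proof.* The initial fields exceed $e^{-1/2}$. By Lemma 4, each initial point needs $C$ GBP iterations and $C\log d$ Newton steps.

Suppose the preceding $d$ points have error at most $4^{-d}$. With exact inputs, the prediction error is a $d$th finite difference with spacing $1/(2d)$. Lemma 4(3) therefore bounds the actual prediction error by
$$
5^kd!(2d)^{-d}+2^d4^{-d}\le C2^{-d}.
$$
All fields used are at least $\eta_{\min}/2$. For large $C_0$, the prediction lies in the region of Lemma 4(1). Two Newton steps reduce its error to $C\eta_{\min}^{-3}16^{-d}\le4^{-d}$, which closes the induction.

There are $O(d\log(1/\eta_{\min}))$ points. By Theorem 1, the output is within $CN4^{-d}$ of the perturbed optimum. This is at most $\varepsilon/2$, since running intersection gives $N\le\bar n$. The perturbation changes the optimum by at most $\eta_i\bar n\le\varepsilon/2$. ∎

For clusters of bounded size, the number of arithmetic operations is thus polynomial in $\bar n$ and $\log(1/\varepsilon)$. Koehler [10] obtains such a guarantee for scalar messages by convex programming.

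## VII. Tightness of the Rates

Both examples have zero field and uniform limiting messages. Placing independent copies in the same clusters gives examples with larger separators.

### A. The Universal Rate

Take a cycle of $N\ge3$ spins with $\tanh J=\theta<1$, and use its edges as clusters. Every message has mean $\theta^t$, so
$$
\Delta_t=N\log\frac{1+\theta^{2t}}{1+\theta^{2t+1}}\ge\frac N2\theta^{2t}(1-\theta).
$$
Given $t\ge1$, choose $\theta=2t/(2t+1)$. Then $\Delta_t\ge N/(11(t+1))$. Thus (9) is optimal up to an absolute constant, and Theorem 2 needs a boundedness assumption.

### B. The Rate for Bounded Instances

This example adapts the critical examples of [10]. Take any 3-regular cluster graph, with one spin on each node and one on each edge. Couple each node spin to its three edge spins with $\tanh J=2^{-1/2}$. Use these stars as clusters and the edge spins as separators. The instance is 3-bounded.

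The squared message mean satisfies $z_0=1$ and $z_{t+1}=z_t/(1+z_t/2)^2$. Each increment of $1/z_t$ lies in $[1,5/4]$. Therefore
$$
\Delta_t=N\Big[\log(1+z_t)-\tfrac23\log\big(1+\tfrac32z_t\big)\Big]\ge\frac{Nz_t^2}{20}\ge\frac{N}{32(t+1)^2},
$$
where we used that the bracket has derivative at least $z/10$ on $[0,1]$. This matches the free energy bound in Theorem 2.

## VIII. Conclusion

On every cluster graph of a ferromagnetic Ising model, GBP from the all-plus initialization reaches the global optimum of its free energy. The worst-case error has order $1/t$ without local bounds and order $1/t^2$ with them. In the bounded case, Newton continuation reaches high accuracy with polylogarithmically many linear solves. The proofs use the computation tree of a cluster graph, so they do not cover general Kikuchi region graphs with several levels of overlap. That case, and the best dependence on $k$ in Theorem 2, remain open.

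## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, 2005.

[3] S. M. Aji and R. J. McEliece, "The generalized distributive law and free energy minimization," *Allerton Conf.*, 2001.

[4] R. Dechter, K. Kask, and R. Mateescu, "Iterative join-graph propagation," *UAI*, 2002.

[5] D. Koller and N. Friedman, *Probabilistic Graphical Models*. MIT Press, 2009.

[6] P. Pakzad and V. Anantharam, "Estimation and marginalization using the Kikuchi approximation methods," *Neural Comput.*, 2005.

[7] A. L. Yuille, "CCCP algorithms to minimize the Bethe and Kikuchi free energies: Convergent alternatives to belief propagation," *Neural Comput.*, 2002.

[8] A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Ann. Appl. Probab.*, 2010.

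[9] A. Weller and T. Jebara, "Bethe bounds and approximating the global optimum," *AISTATS*, 2013.

[10] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," *NeurIPS*, 2019.

[11] Y. Chen and D. Vasal, "Convergence of generalized belief propagation algorithm on graphs with motifs," arXiv:2112.06087, 2021.

[12] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Commun. Math. Phys.*, 1971.

[13] J. Ginibre, "General formulation of Griffiths' inequalities," *Commun. Math. Phys.*, 1970.

[14] R. B. Griffiths, C. A. Hurst, and S. Sherman, "Concavity of magnetization of an Ising ferromagnet in a positive external field," *J. Math. Phys.*, 1970.

[15] T. D. Lee and C. N. Yang, "Statistical theory of equations of state and phase transitions. II," *Phys. Rev.*, 1952.

[16] J. L. Lebowitz, "GHS and other inequalities," *Commun. Math. Phys.*, 1974.

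[17] M. Aizenman and R. Fernández, "On the critical behavior of the magnetization in high-dimensional Ising models," *J. Stat. Phys.*, 1986.

[18] E. L. Allgower and K. Georg, *Numerical Continuation Methods*. Springer, 1990.

[19] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[20] J. Liu, A. Sinclair, and P. Srivastava, "The Ising partition function: Zeros and deterministic approximation," *J. Stat. Phys.*, 2019.

[21] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. SIAM, 2000.
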